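\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\medskip}
\def\Mod{\mathit{Mod}}
\def\true{{\sf true}}

\title{Counting the weights of Hamming merging\\ with unknown reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

Merging with unknown reliability collects the models of minimal weighted
distance from the sources, over all positive weight vectors. This article
determines how many vectors are needed in the worst case for $m$ formulae on
$n$ variables under the Hamming distance. Two formulae need asymptotically
$(9/(2\pi^2))^{1/3}n^{2/3}$. Every fixed $m\geq2$ needs
$\Theta(n^{m(m-1)/(m+1)})$, even without integrity constraints if $m\geq3$. For
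formulae of unrestricted size, the logarithm of the number is determined
asymptotically, uniformly in $m$. With integrity constraints, polynomially many
formulae of polynomial size may need $(1-o(1))2^n$ vectors. If the same vectors
must serve for all integrity constraints, the number for fixed $m\geq2$ is
$\Theta(n^{m(m-1)})$, and replacing vectors by arbitrary preorders does not
lower its order.

\end{abstract}

\section{Introduction}

Weights are a standard way of expressing trust in the sources of a
merge~\cite{lin,revesz,everaere}. When trust cannot be assessed,
Liberatore~\cite{lib,lib-journal} proposes to try all positive weights and to
keep every model that wins at least once. The weight vectors are infinitely
many, but most attempts give nothing new.

An example has seven scenarios and two sources. The first two rows of the table
are the distances of the scenarios from the sources. The others are weighted
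sums, with the minima in boldface.

\begin{center}
\begin{tabular}{l|rrrrrrr}
 & $A$ & $B$ & $C$ & $D$ & $E$ & $F$ & $G$ \\
\hline
first source & 1 & 2 & 3 & 4 & 5 & 7 & 9 \\
second source & 9 & 7 & 5 & 4 & 3 & 2 & 1 \\
\hline
weights $[2,1]$ & {\bf 11} & {\bf 11} & {\bf 11} & 12 & 13 & 16 & 19 \\
weights $[1,1]$ & 10 & 9 & {\bf 8} & {\bf 8} & {\bf 8} & 9 & 10 \\
weights $[1,2]$ & 19 & 16 & 13 & 12 & {\bf 11} & {\bf 11} & {\bf 11}
\end{tabular}
\end{center}

Three vectors select all seven scenarios. Two do not: since $B$ is halfway
between $A$ and $C$, it only wins when they tie, which fixes the ratio of the
weights. Scenarios $D$ and $F$ fix two other ratios. The number to be counted
is therefore not that of the winners. It is the number of hypotheses about the
sources that it takes to account for all of them.

How large can it be?

For $m$ formulae on $n$ variables and the Hamming distance, three bounds are
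known. One vector for each model is enough, which makes
$2^n$~\cite[Lemma~9]{lib}. An example with $m=n/3$ needs
$2^{n/6}$~\cite[Lemma~8]{lib}. Two formulae need at most linearly
many~\cite[Section~6]{lib}. The first bound turns out to be almost exact, while
the other two are far from it. The results are:

\begin{itemize}

\item the worst case for two formulae is within two of an explicit function of
$n$, which grows like $(9/(2\pi^2))^{1/3}n^{2/3}\approx0.77\,n^{2/3}$
(Theorem~\ref{two});

\item for every fixed $m\geq2$ the worst case is $\Theta(n^{m(m-1)/(m+1)})$
(Theorem~\ref{fixed}); without integrity constraints, two formulae need a
single vector, but three or more still reach this order;

\item if the size of the formulae is not restricted, the binary logarithm of
the worst case is asymptotic to $\min\{n,\frac{m(m-1)}{m+1}\log_2n\}$,
uniformly in $m\geq2$ (Theorem~\ref{uniform});

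\item for large $n$, at most $n^3$ formulae and an integrity constraint, all of
polynomial size, may need $(1-3/n)2^n$ vectors (Theorem~\ref{all});

\item for fixed $m\geq2$, reproducing the result under all integrity
constraints takes $\Theta(n^{m(m-1)})$ preorders in the worst case, whether they
come from weights or are arbitrary partial preorders (Theorem~\ref{preorders});
it was known that one is not enough~\cite[Theorem~6]{lib}.

\end{itemize}

The exponent $m(m-1)/(m+1)$ is that of the number of faces of lattice
polytopes~\cite{andrews,bl}, and the upper bound for fixed $m$ comes from
there. The lower bound does not follow from counting faces, because a few faces
may contain all vertices, like the two bases of a prism. It is proved by
constructing many winners no two of which ever win together.

\section{Weights and scattered sets}

The formulae to merge are $F_1,\ldots,F_m$ and the integrity constraint is
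$\mu$. All are satisfiable propositional formulae on $n$ variables. The Hamming
distance $dh(I,J)$ counts the variables on which the models $I$ and $J$ differ,
and $dh(I,F)$ is its minimum over $J\models F$. The distance vector of $I$ is
$D(I)=[dh(I,F_1),\ldots,dh(I,F_m)]$.

A weight vector is a vector $W=[w_1,\ldots,w_m]$ of positive integers. It {\em
selects} the models $I$ of $\mu$ that minimize $W\cdot D(I)$. The result
$\Delta_\mu(F_1,\ldots,F_m)$ of merging with unknown reliability is the set of
models selected by some weight vector; it is denoted
$\Delta^{dh,W_\exists,\cdot}_\mu(F_1,\ldots,F_m)$ in~\cite{lib}.

\begin{definition}

A set of weight vectors is {\em sufficient} for $\mu,F_1,\ldots,F_m$ if every
model in $\Delta_\mu(F_1,\ldots,F_m)$ is selected by one of its elements.
$N(n,m)$ is the maximum, over all $\mu,F_1,\ldots,F_m$ on $n$ variables, of the
minimal size of a sufficient set.

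\end{definition}

Unused variables and tautological formulae have no effect on the weighted
distances. Therefore, $N(n,m)$ is nondecreasing in both arguments. One weight
vector for each selected distance vector is sufficient, so that
\begin{equation}
\label{trivial}
N(n,m)\leq\min\{2^n,(n+1)^m\}.
\end{equation}

Selection makes sense for any finite set $S$ of points of $\mathbb Z^m$: a
weight vector $W$ selects the points $D\in S$ that minimize $W\cdot D$. The
lower bounds on $N(n,m)$ are all based on the following condition.

\begin{definition}

A set of points of $S$, or of models of $\mu$, is {\em scattered} if each of
its elements is selected by some weight vector and no weight vector selects two
of them.

\end{definition}

A sufficient set is at least as large as every scattered set. Selection always
takes place in the whole of $S$; the points outside the scattered set are what
prevents its elements from winning together.

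Logarithms are in base two, and $\alpha(m)$ stands for $m(m-1)/(m+1)$. The
Gilbert bound~\cite{gilbert} is used twice: for $0<\gamma\leq1/2$, there are at
least $2^{(1-H(\gamma))n}$ models on $n$ variables at distance at least
$\gamma n$ from each other, where
$H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$.

\section{Two formulae}

With two formulae, the selected distance vectors lie on a convex broken line.
The worst case is found in three steps:

\begin{itemize}

\item every direction of a side has a cost, and the number of variables bounds
the total cost of the line;

\item every necessary weight vector but two pays twice the cost of a direction
of its own;

\item the line made of the cheapest directions, each taken twice, is obtained
from two conjunctions of literals.

\end{itemize}

Taking the cheapest directions is the method of Jarn\'\i k~\cite{jarnik}. What
is specific to merging is the cost, which comes from the geometry of the
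Hamming distance.

A {\em direction} is a pair $(p,q)$ of coprime positive integers. Its cost is
\[
\kappa(p,q)=3\max(p,q)+\min(p,q)=2(p+q)+|p-q|.
\]
Let $\kappa_1\leq\kappa_2\leq\cdots$ be the costs of all directions. The
sequence begins with $4,7,7,10,10,11,11$. Let $t(n)$ be the largest $t\geq0$
such that $\kappa_1+\cdots+\kappa_t\leq2n$.

\begin{lemma}
\label{two-upper}

$N(n,2)\leq t(n)+2$.

\end{lemma}

\proof If the convex hull of the distance vectors of the models of $\mu$ has no
side of negative slope, all weight vectors select the same point, and one is
sufficient. Otherwise, the selected points lie on the sides of negative slope.
These form a broken line of vertices $P_0,\ldots,P_s$, from left to right. Each
side is $P_j-P_{j-1}=g_j[p_j,-q_j]$ for a direction $(p_j,q_j)$ and a positive
integer $g_j$. By convexity, $q_j/p_j$ is strictly decreasing. Let $i$ be the
number of sides with $q_j>p_j$.

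Let $I$, $J$ and $K$ be models of distance vectors $P_0$, $P_i$ and $P_s$. By
the triangle inequality, the distance between two models is at least the
difference between their distances from any formula. Therefore,
\begin{align*}
dh(I,J)+dh(J,K)
 &\geq \sum_{j\leq i}g_jq_j+\sum_{j>i}g_jp_j=\sum_jg_j\max(p_j,q_j),\\
dh(I,K)
 &\geq \max\Big\{\sum_jg_jp_j,\sum_jg_jq_j\Big\}
  \geq \sum_jg_j\frac{p_j+q_j}{2}.
\end{align*}
Each variable contributes either zero or two to the sum of the three distances,
which is therefore at most $2n$. Adding the inequalities and doubling gives
\begin{equation}
\label{budget}
\sum_jg_j\kappa(p_j,q_j)\leq4n.
\end{equation}

The sides are now grouped from left to right. If the first ungrouped side has
$g_j\geq2$, it is a group by itself. Otherwise it forms a group with the next
side. Only the last side may be left over. Each group contributes to
(\ref{budget}) at least twice the cost of its cheapest direction. Since all
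sides have different directions, the groups are at most $t(n)$.

The weight vector $[q_j,p_j]$ selects all distance vectors on side $j$. It is
taken for the last side of every group, for the first side of the line and for
the leftover side, if any. These are at most $t(n)+2$ vectors. Every other side
has $g_j=1$, so its only integer points are its endpoints, and it lies between
two sides whose vectors are taken. The set is therefore sufficient.~\qed

\begin{lemma}
\label{two-lower}

$N(n,2)\geq t(n)-2$, even if $F_1$ and $F_2$ are required to be conjunctions of
literals.

\end{lemma}

\proof The claim is trivial if $t(n)<2$. Otherwise, let $t$ be the odd number
among $t(n)-1$ and $t(n)-2$. The direction $(1,1)$ is the cheapest, and the
others come in pairs $(p,q)$, $(q,p)$ of equal cost. A set of $t$ directions of
costs $\kappa_1,\ldots,\kappa_t$ can therefore be chosen closed under swapping.
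With sums ranging over this set, let
\[
U=\sum(p+q),\qquad V=\sum_{q>p}(q-p)=\frac12\sum|p-q|.
\]
Since $t<t(n)$ and every cost is at least $4$, it holds
$U+V=(\kappa_1+\cdots+\kappa_t)/2\leq n-2$.

A convex broken line starts at $[V,U+V]$ and has sides $2[p,-q]$, in decreasing
order of $q/p$. Let $S$ comprise its vertices and the midpoints of its sides,
which are all integer points. The midpoint of a side is selected by $[q,p]$.
Every weight vector that selects it gives the same value to the endpoints of
the side, and is therefore proportional to $[q,p]$. The $t$ midpoints are
scattered.

What remains is to obtain $S$ from formulae. They use $U+V+1\leq n$ variables:
\begin{align*}
F_1&=\neg x_1\wedge\cdots\wedge\neg x_U\wedge
     \neg y_1\wedge\cdots\wedge\neg y_V\wedge\neg z,\\
F_2&=x_1\wedge\cdots\wedge x_U\wedge\neg y_1\wedge\cdots\wedge\neg y_V.
\end{align*}
A model with $u$ true variables $x_i$, $v$ true variables $y_i$ and value
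$e\in\{0,1\}$ of $z$ has distance vector $[u+v+e,\,U-u+v]$.

As $[a,b]$ moves along the line, $a-b+U$ increases from $0$ to $2U$, while
$a+b-U$ decreases from $2V$ to $0$ and then increases to $2V$. On integer
points these two numbers have the same parity. Therefore, every $[a,b]\in S$
satisfies $a-b+U=2u+e$ and $a+b-U=2v+e$ for some integers $0\leq u\leq U$,
$0\leq v\leq V$ and $e\in\{0,1\}$. These equations give $a=u+v+e$ and
$b=U-u+v$. The constraint $\mu$ has one such model for each point of $S$.~\qed

The two lemmas leave an uncertainty of four vectors, regardless of $n$.

\begin{theorem}
\label{two}

For every $n$, it holds $|N(n,2)-t(n)|\leq2$. As $n\to\infty$,
\[
N(n,2)\sim\left(\frac{9}{2\pi^2}\right)^{1/3}n^{2/3}.
\]

\end{theorem}

\proof The first claim is Lemmas~\ref{two-upper} and~\ref{two-lower}. The
directions of cost at most $T$ are the positive coprime points of the
quadrilateral of vertices $(0,0)$, $(T/3,0)$, $(T/4,T/4)$ and $(0,T/3)$, of
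area $T^2/12$. Coprime points have density $6/\pi^2$, so these directions are
asymptotically $T^2/(2\pi^2)$. As a result, $\kappa_j\sim\pi\sqrt{2j}$ and
$\kappa_1+\cdots+\kappa_t\sim\frac23\pi\sqrt2\,t^{3/2}$. Equating the latter to
$2n$ gives $t(n)^3\sim9n^2/(2\pi^2)$.~\qed

All of this growth is due to the integrity constraint.

\begin{lemma}
\label{one}

If $m=2$ and $\mu=\true$, the vector $[1,1]$ alone is sufficient.

\end{lemma}

\proof Let $\delta$ be the minimal distance between a model of $F_1$ and a
model of $F_2$. Every distance vector $[a,b]$ has $a+b\geq\delta$. If equality
holds, it is selected by $[1,1]$. Otherwise, let $a'=\min(a,\delta)$. On a path
of $\delta$ flips from a model of $F_1$ to a model of $F_2$, the model reached
after $a'$ flips has distances at most $a'\leq a$ and $\delta-a'\leq b$. Since
$\delta<a+b$, one of these inequalities is strict. No weight vector selects
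$[a,b]$.~\qed

\section{A fixed number of formulae}

Lemma~\ref{one} fails as soon as a third source is added. In this section $m$
is fixed, and all asymptotic constants may depend on it. Three facts are
proved:

\begin{itemize}

\item $O(n^{\alpha(m)})$ weight vectors are always sufficient;

\item rounding a suitable paraboloid to integers produces a scattered set of
the same order;

\item for $m\geq3$, this set is obtained without integrity constraints.

\end{itemize}

The first relies on the following theorem: a polytope in $\mathbb R^m$ with
integer vertices and volume $v>0$ has $O(v^{(m-1)/(m+1)})$ faces of each
dimension. It is due to Andrews~\cite{andrews} for vertices; proofs for all
faces are given by B\'ar\'any and Larman~\cite{bl} and by Dillon~\cite{dillon}.

\begin{lemma}
\label{faces}

For fixed $m\geq2$, it holds $N(n,m)=O(n^{\alpha(m)})$.

\end{lemma}

\proof Let $S$ be the set of distance vectors of the models of $\mu$, and
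$P=\mathrm{conv}(S)+[0,1]^m$. This polytope has integer vertices and volume
between $1$ and $(n+1)^m$. Since weights are positive, $W\cdot D$ has the same
minimum on $P$ as on $S$. The points selected by $W$ are therefore the points
of $S$ on the face of $P$ where this minimum is attained. One weight vector for
each face that arises this way is sufficient.~\qed

The converse needs a curved surface, since two distant points of a flat one may
win together. A paraboloid is curved, but scaling it to fit in a cube and
rounding it to integers may create flat regions. The next lemma shows that a
vertical shift can be chosen so that in many places the rounding error is small
on a fine mesh of points.

Let $d=m-1$, let $r$ be an odd prime and let $|x|$ be the Euclidean norm. Two
lengths are defined:
\[
h=\left\lceil\big(2(16m)^d\,r\big)^{1/(d+2)}\right\rceil,\qquad L=4mh.
\]
Given a shift $c\in\{0,\ldots,r-1\}$, the {\em error} of $x\in\mathbb Z^d$ is
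the number $e(x)\in\{0,\ldots,r-1\}$ that makes $|x|^2+c+e(x)$ a multiple of
$r$. The point $x$ is {\em low} if $e(x)<h^2$.

A {\em small cube} is a set $a+[0,h)^d$ and a {\em large cube} is a set
$a+[0,L)^d$, where the corner $a$ is an integer point. Each large cube is
partitioned into $(4m)^d$ small cubes. It is {\em full} if each of them
contains a low point.

\begin{lemma}
\label{full}

For every sufficiently large prime $r$, some shift $c$ gives at least
$\frac12(r/(4L))^d$ disjoint full large cubes contained in $[r/2,r]^d$.

\end{lemma}

\proof Since $h=O(r^{1/3})$, both $h^2\leq r$ and $L\leq r/4$ hold for large
$r$. Let $c$ and $a\in\{1,\ldots,r\}^d$ be random, uniform and independent. The
integer points of the small cube of corner $a$ are $a+s$ for
$s\in\{0,\ldots,h-1\}^d$.

For every value of $a$, the error $e(a+s)$ is uniform because $c$ is. For
$s\neq s'$,
\[
e(a+s)-e(a+s')\equiv2a\cdot(s'-s)+|s'|^2-|s|^2\pmod r.
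\]
This difference only depends on $a$, and is uniform because $2(s'-s)$ has a
coordinate that is not zero modulo $r$. The $h^d$ errors are therefore uniform
and pairwise independent. The number of low points in the small cube has mean
$\lambda=h^{d+2}/r\geq2(16m)^d$ and variance at most $\lambda$. By Chebyshev's
inequality, it is zero with probability at most $1/\lambda$. As a result, $c$
can be fixed so that at most $r^d/(2(16m)^d)$ small cubes with corner in
$\{1,\ldots,r\}^d$ have no low point.

The large cubes with corner in $\{(r+1)/2,\ldots,r-L\}^d$ are at least
$(r/4)^d$, and are contained in $[r/2,r]^d$. A small cube occurs in the
partition of at most $(4m)^d$ of them. Those that are not full are therefore at
most $(4m)^dr^d/(2(16m)^d)=\frac12(r/4)^d$, and at least as many are full. At
least a fraction $1/L^d$ of the full ones have corners that are congruent to
each other modulo $L$. These are disjoint.~\qed

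Each full cube is now shown to require a weight vector of its own. A weight
vector is called {\em balanced} if its largest element is at most twice its
smallest.

\begin{lemma}
\label{scattered}

For every $m\geq2$ there exists $c_m>0$ such that, for all sufficiently large
$k$, some $S\subseteq\{0,\ldots,k\}^m$ has a scattered set of at least
$c_mk^{\alpha(m)}$ points, each selected by a balanced vector.

\end{lemma}

\proof Bertrand's postulate gives a prime $r$ between $k/(2m)$ and $k/m$. Let
$c$ be the shift of Lemma~\ref{full}. The set $S$ comprises the points
\[
P(x)=\left[r-x_1,\ \ldots,\ r-x_d,\ \frac{|x|^2+c+e(x)}{r}\right],
\qquad x\in\{1,\ldots,r\}^d.
\]
Their coordinates are integers between $0$ and $dr+1\leq k$.

The {\em focus} of a weight vector $W$ is the point
$b=\frac{r}{2w_m}[w_1,\ldots,w_d]$ of $\mathbb R^d$. Expanding the product
gives
\[
\frac{r}{w_m}\,W\cdot P(x)=|x-b|^2+e(x)+\Big(2r\sum_ib_i+c-|b|^2\Big).
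\]
The last term does not depend on $x$. Therefore, $W$ selects $P(x)$ exactly
when $x$ minimizes $|x-b|^2+e(x)$.

Let $Q$ be one of the full cubes of Lemma~\ref{full}, and $a$ its center, an
integer point. The weight vector $[2a_1,\ldots,2a_d,r]$ has focus $a$. It is
balanced because its elements are between $r$ and $2r$. Let $P(x)$ be a point
it selects. The small cube of corner $a$ is in the partition of $Q$, and
contains a low point $y$. Therefore,
\[
|x-a|^2\leq|y-a|^2+e(y)<dh^2+h^2=mh^2.
\]
In particular, $|x-a|<mh$. Since $Q$ has side $4mh$, it contains the closed
ball of center $x$ and radius $mh$.

Every weight vector that selects $P(x)$ has its focus in this ball. By
contradiction, let its focus $b$ have $|x-b|>mh$. Let $b'$ be the point at
distance $mh$ from $x$ on the segment from $x$ to $b$. It is in $Q$. The small
cube of the partition that contains $b'$ also contains a low point $z$, and
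$|z-b'|\leq\sqrt d\,h\leq(m-1)h$. By the triangle inequality,
\[
|z-b|\leq(m-1)h+(|x-b|-mh)=|x-b|-h.
\]
Consequently,
\[
|z-b|^2+e(z)<(|x-b|-h)^2+h^2\leq|x-b|^2\leq|x-b|^2+e(x),
\]
contradicting the selection of $P(x)$.

Each cube $Q$ is thus associated to a point of $S$ that is selected by a
balanced vector, and by no vector of focus outside $Q$. Since the cubes are
disjoint, these points are distinct and scattered. Their number is at least
$\frac12(r/(4L))^d=\Omega(r^{d-d/(d+2)})$, and $d-d/(d+2)=\alpha(m)$.~\qed

An integrity constraint can admit exactly the models of the required distance
vectors. Without it, all other models compete as well. They are made to lose by
placing the points of $S$ far from each other, and by using balanced weights:
with three or more sources, none of them outweighs the others together.

\begin{theorem}
\label{fixed}

For every fixed $m\geq2$, it holds $N(n,m)=\Theta(n^{m(m-1)/(m+1)})$. If
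$m\geq3$, the lower bound is attained with $\mu=\true$ and formulae of size
polynomial in $n$.

\end{theorem}

\proof The upper bound is Lemma~\ref{faces}, and the case $m=2$ is
Theorem~\ref{two}. Let $m\geq3$, $n$ large and $k=\lfloor n/(16m)\rfloor$. Let
$S$ be the set of Lemma~\ref{scattered}.

The variables are divided into $m$ groups of $k$ each and a remainder of at
least $n/2$. Each $D\in S$ is given an assignment to the remainder, its {\em
address}. Since $|S|$ is polynomial in $n$, the Gilbert bound with $\gamma=1/4$
allows for addresses at distance at least $n/8\geq2mk$ from each other.

For $D=[D_1,\ldots,D_m]\in S$, let $I_D$ be the model that has the address of
$D$ and all other variables false. Let $K_{D,i}$ be obtained from it by making
true $D_i$ variables of the $i$-th group. The formula $F_i$ has exactly the
models $K_{D,i}$ for $D\in S$; it is a disjunction of polynomially many terms.
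The model $I_D$ is at distance $D_i\leq k$ from $K_{D,i}$ and at least $2mk$
from the other models of $F_i$. Its distance vector is therefore $D$.

Let $W$ be a balanced vector that selects $D$ in $S$, and $w$ its smallest
element. The claim is that $W\cdot D(J)\geq W\cdot D$ for every model $J$. For
each $i$, a model of $F_i$ closest to $J$ is chosen. Two cases are possible.

\begin{itemize}

\item Two of the chosen models have different addresses. Their distances from
$J$ add up to at least $2mk$. Therefore, $W\cdot D(J)\geq2mkw\geq W\cdot D$.

\item The chosen models are $K_{E,1},\ldots,K_{E,m}$ for the same $E\in S$.
The $i$-th group has $E_i$ variables that are true in $K_{E,i}$ and false in
the other chosen models. Each of them contributes $w_i$ to $W\cdot D(J)$ if it
is false in $J$, and $\sum_{j\neq i}w_j\geq2w\geq w_i$ if it is true.
Therefore, $W\cdot D(J)\geq W\cdot E\geq W\cdot D$.

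\end{itemize}

This proves that $I_D$ is selected under $\mu=\true$ for every $D$ in the
scattered set. A weight vector that selects two of these models also selects
their distance vectors in $S$, since every point of $S$ is the distance vector
of a model. No such vector exists. These $\Omega(n^{\alpha(m)})$ models are
scattered.~\qed

For example, unconstrained merging needs one weight vector for two sources,
$\Theta(n^{3/2})$ for three and $\Theta(n^{12/5})$ for four.

\section{Many formulae}

When $m$ grows, $n^{\alpha(m)}$ eventually exceeds the number of models. This
section shows that:

\begin{itemize}

\item on the logarithmic scale, running out of models is the only further
obstacle;

\item polynomially many formulae may make almost all models scattered.

\end{itemize}

The known realization of distance vectors bounded by $k$ takes $km$
variables~\cite[Lemma~6]{lib}. These are too many for large $m$. The following
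one lets all formulae use the same variables.

\begin{lemma}
\label{realize}

Let $1\leq k\leq n/4$. Every nonempty $S\subseteq\{0,\ldots,k\}^m$ of size at
most $2^{(1-H(2k/n))n}$ is the set of distance vectors of the models of $\mu$,
for some $\mu,F_1,\ldots,F_m$ on $n$ variables.

\end{lemma}

\proof The Gilbert bound gives models $I_D$ for $D\in S$, at distance at least
$2k$ from each other. They are the models of $\mu$. For each $D$, the formula
$F_i$ has the model obtained from $I_D$ by flipping the first $D_i$ variables.
This model is at distance $D_i\leq k$ from $I_D$ and at least $k$ from every
other model of $\mu$. Therefore, $dh(I_D,F_i)=D_i$.~\qed

\begin{theorem}
\label{uniform}

As $n\to\infty$, uniformly over all $m\geq2$,
\[
\log N(n,m)=(1+o(1))\min\left\{n,\ \frac{m(m-1)}{m+1}\log n\right\}.
\]

\end{theorem}

\proof Let $\Lambda$ be the minimum in the statement. Given $0<\delta<1/5$, let
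$M\geq2$ be an integer with $(M-1)/(M+1)\geq1-\delta$. Theorem~\ref{fixed}
covers the finitely many $m\leq M/\delta$. In the rest of the proof
$m>M/\delta$, and $n$ is larger than a bound that only depends on $\delta$ and
$M$.

Since $\alpha(m)\geq(1-\delta)m$ and $\log(n+1)\leq(1+\delta)\log n$,
inequality (\ref{trivial}) gives
$\log N(n,m)\leq\frac{1+\delta}{1-\delta}\Lambda$.

The lower bound is by replication, as in~\cite[Lemma~8]{lib}. Let
\[
k=\left\lfloor\frac{n}{\log n}\right\rfloor,\qquad
m'=\min\left\{m,\left\lfloor\frac{(1-\delta)n}{\log n}\right\rfloor\right\},
\qquad j=\left\lfloor\frac{m'}{M}\right\rfloor.
\]
Since $m'\geq M/\delta$, it holds $jM\geq(1-\delta)m'$. Also,
$m'\log n\geq(1-2\delta)\Lambda$.

Lemma~\ref{scattered} gives $S\subseteq\{0,\ldots,k\}^M$ with a scattered set
$T$ of size at least $c_Mk^{\alpha(M)}\geq n^{(1-2\delta)M}$. In the Cartesian
power $S^j$, a weight vector selects a point exactly when each of its $j$ parts
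selects the corresponding part of the point. Therefore, $T^j$ is scattered in
$S^j$.

The size of $S^j$ is at most $n^{m'}\leq2^{(1-\delta)n}$, and
$H(2k/n)\leq\delta$. Lemma~\ref{realize} obtains $S^j$ from $jM\leq m$ formulae
on $n$ variables. As a result,
\[
\log N(n,m)\geq j\log|T|\geq(1-2\delta)jM\log n
\geq(1-2\delta)^2(1-\delta)\Lambda\geq(1-5\delta)\Lambda.
\]
Since $\delta$ is arbitrary, the claim follows.~\qed

About $n/\log n$ sources are therefore enough to require $2^{n-o(n)}$ vectors.
The formulae in this proof may be exponentially large, and $2^{n-o(n)}$ may
still be a vanishing fraction of the models. A different construction removes
both limitations, at the price of more sources.

\begin{theorem}
\label{all}

For all sufficiently large $n$, there exist $\mu,F_1,\ldots,F_m$ on $n$
variables, with $m\leq n^3$ and total size polynomial in $n$, for which every
sufficient set has at least $(1-3/n)2^n$ weight vectors.

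\end{theorem}

\proof A small set of models that is close to all the others is obtained as in
the Hamming code~\cite{hamming}. Let $\ell=\lfloor\log(n+1)\rfloor$. Each
variable is labeled by a nonzero vector of $\{0,1\}^\ell$, in such a way that
all $2^\ell-1\leq n$ of them are used. The formula $Z$ states that the labels
of the true variables add up to zero modulo two. It is a conjunction of $\ell$
parity conditions, and has polynomial size. It has three properties:

\begin{itemize}

\item its models are a fraction $2^{-\ell}<2/n$ of all models;

\item every other model is at distance one from $Z$, by flipping a variable
whose label equals the sum;

\item no two of its models are at distance one, since labels are not zero.

\end{itemize}

The integrity constraint is $\mu=\neg Z$.

Let $b=\lceil2\log n\rceil$. For large $n$, the variables can be partitioned
into blocks of size $b$ or $b+1$. For each block, two disjoint sets $G$ and
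$G'$ are fixed, each made of two assignments to the block that differ on a
single variable. All other assignments to the block are called {\em ordinary}.
For each block and each ordinary assignment $u$ to it there are two formulae:
\begin{align*}
F_u&=Z\vee(\mbox{the assignment to the block is in }\{u\}\cup G),\\
F'_u&=Z\vee(\mbox{the assignment to the block is in }\{u\}\cup G').
\end{align*}
They are at most $(n/b)2^{b+2}\leq8n^3/b\leq n^3$. Their weights are denoted
$w_u$ and $w'_u$.

A model of $\mu$ is at distance zero from one of these formulae if it satisfies
the condition on the block, and at distance one otherwise. Its weighted
distance is the sum of all weights minus a gain for each block. The gain is
$w_u+w'_u$ if the block has the ordinary assignment $u$. It is $\sum_vw_v$ if
the assignment is in $G$ and $\sum_vw'_v$ if it is in $G'$, where $v$ ranges
over the ordinary assignments to the block.

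Let $T$ be the set of models of $\mu$ that are ordinary on all blocks. The
fraction of models outside $T$ is at most $2/n+(n/b)\cdot4/2^b\leq3/n$. This
set is now proved scattered.

Given $I\in T$, let $w_u=w'_u=2^{b+1}$ for the assignments $u$ of $I$ to the
blocks, and let all other weights be one. On each block $I$ gains $2^{b+2}$,
more than any other assignment does. Therefore, $I$ is selected.

Let a weight vector select two models $I,J\in T$. They have different
assignments $u$ and $u'$ on some block. Replacing this block of $I$ by the two
elements of $G$ produces two models at distance one, at least one of which
satisfies $\mu$. The same holds for $J$ and $G'$. Since $I$ and $J$ are
selected, these replacements do not increase the gain:
\[
w_u+w'_u\geq\sum_vw_v,\qquad w_{u'}+w'_{u'}\geq\sum_vw'_v.
\]
Adding the two inequalities, four weights of the block are at least the sum of
all its weights. This is impossible, because the block has more than two
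ordinary assignments and weights are positive.~\qed

\section{Preorders}

So far, the weight vectors could depend on the integrity constraint. The usual
representation of merging works in the opposite order: the sources determine a
preorder, and the constraint comes later~\cite{kp}. No single preorder
represents merging with unknown reliability~\cite[Theorem~6]{lib}. Several do,
and they can be counted.

\begin{definition}

The preorders $\leq_1,\ldots,\leq_s$ on the models {\em represent}
$F_1,\ldots,F_m$ if
\[
\Delta_\mu(F_1,\ldots,F_m)=\bigcup_{j=1}^s\min(\Mod(\mu),\leq_j)
\quad\mbox{for every }\mu.
\]
The preorders may be partial. A model is minimal in a set if no model of the
set is strictly below it.

\end{definition}

Each weight vector $W$ defines a total preorder by comparing $W\cdot D(I)$. An
upper bound therefore follows from a standard estimate on the solutions of
linear inequalities.

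\begin{lemma}
\label{small}

The weight vectors with elements at most $m!\,n^{m-1}$ are sufficient for all
$\mu,F_1,\ldots,F_m$ on $n$ variables.

\end{lemma}

\proof Let $I\in\Delta_\mu(F_1,\ldots,F_m)$. The real vectors $W\geq0$ such
that $W\cdot(D(J)-D(I))\geq0$ for all $J\models\mu$ form a pointed polyhedral
cone, which is generated by its extreme rays. Each ray solves $m-1$ independent
equations with integer coefficients of absolute value at most $n$. By Cramer's
rule, it has an integer generator with elements between $0$ and
$(m-1)!\,n^{m-1}$. The cone contains a positive vector; for each $i$, some
generator is therefore positive at position $i$. The sum of these $m$
generators is a weight vector that selects $I$ and meets the bound.~\qed

The lower bound uses a theorem by B\'ar\'any, Harcos, Pach and
Tardos~\cite[Theorem~3]{bhpt}: for fixed $m\geq2$ and $k\to\infty$, there are
$\Theta(k^{m(m-1)})$ hyperplanes through the origin of $\mathbb R^m$ that are
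spanned by integer vectors of norm at most $k$.

\begin{theorem}
\label{preorders}

Let $m\geq2$ be fixed. Every $m$ formulae on $n$ variables are represented by
$O(n^{m(m-1)})$ total preorders defined by weight vectors. Some $m$
conjunctions of variables require $\Omega(n^{m(m-1)})$ preorders, even if
arbitrary partial preorders are allowed.

\end{theorem}

\proof The first claim follows from Lemma~\ref{small}.

Let $k=\lfloor n/(2m)\rfloor$, and let $F_1,\ldots,F_m$ be the conjunctions of
$m$ disjoint groups of $2k$ variables. Every point of $\{0,\ldots,2k\}^m$ is
the distance vector of some model. Let $I$ be a model with
$D(I)=[k,\ldots,k]$.

By Cramer's rule, each hyperplane of the cited theorem has an integer normal
with elements of absolute value $O(k^{m-1})$. Only $O(k^{(m-1)^2})$ such
normals have a zero element. Changing the sign of a coordinate maps the family
of hyperplanes to itself. Therefore, $\Omega(k^{m(m-1)})$ of them have a
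positive normal. For each of these hyperplanes, with positive integer normal
$W$, let $\mu_W$ be satisfied by exactly the models $J$ such that
$W\cdot D(J)\geq W\cdot D(I)$. Under this constraint $W$ selects $I$. In every
representation, some preorder makes $I$ minimal in $\Mod(\mu_W)$.

Let the same preorder do this for two different hyperplanes, of normals $W$ and
$W'$. No model of $\mu_W\vee\mu_{W'}$ is then strictly below $I$. Since the
preorders represent the formulae, some weight vector $W''$ selects $I$ under
$\mu_W\vee\mu_{W'}$. Let $z$ be an integer vector of norm at most $k$ in either
hyperplane. Both $D(I)+z$ and $D(I)-z$ are distance vectors of models of
$\mu_W\vee\mu_{W'}$, which implies $W''\cdot z=0$. These vectors $z$ span both
hyperplanes, and therefore all of $\mathbb R^m$. This forces $W''=0$, a
contradiction. Each hyperplane needs its own preorder.~\qed

The order of the bound in Lemma~\ref{small} is also optimal for fixed $m$. If
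weights up to $w$ are always sufficient, then $w^m$ preorders represent all
formulae, and Theorem~\ref{preorders} gives $w=\Omega(n^{m-1})$.

\section{Conclusions}

Unknown reliability reduces to finitely many cases of known reliability. Under
the Hamming distance, the reduction may save almost nothing over listing the
models, even for formulae of polynomial size. With a fixed number of sources it
is polynomial, of degree $m(m-1)/(m+1)$. If the cases have to be chosen before
the integrity constraint is known, the degree is multiplied by $m+1$. This last
increase is a property of the merging operator and not of its encoding by
weights, since arbitrary preorders incur it too.

Two sources differ from three. Without integrity constraints, assuming two
sources equally reliable gives the same result as knowing nothing about them.
For three, it may take order $n^{3/2}$ different assumptions to do so.

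\

Two questions remain unanswered. The first is the leading constant of $N(n,m)$
for fixed $m\geq3$, if it exists. The second is whether formulae of polynomial
size attain the bound of Theorem~\ref{uniform} when the number of sources is
between a constant and $n^3$.

\

The closest earlier work is Liberatore's~\cite{lib,lib-journal}, from which
this article takes the operator, the question of how many weight vectors it
needs, the convex hull picture for two formulae and the use of replication.
Merging with a single, known weight vector goes back to Lin~\cite{lin} and
Revesz~\cite{revesz}, and is characterized by postulates by Everaere et
al.~\cite{everaere}. In multiobjective optimization, the points selected by
positive weights are called supported; Aneja and Nair~\cite{aneja} find the
extreme ones for two objectives by a sequence of weighted sums.

The number of sides of a convex lattice polygon in a square was estimated by
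Acketa and \v{Z}uni\'c~\cite{acketa}, with the same exponent $2/3$ as in the
work of Jarn\'\i k~\cite{jarnik}. The constant of Theorem~\ref{two} is
different because the sides counted are the indispensable ones, and because the
limit on the polygon is inequality (\ref{budget}) and not a square.

In higher dimensions, B\'ar\'any and Larman~\cite{bl} prove that the convex
hull of the integer points in a ball of radius $k$ has $\Theta(k^{\alpha(m)})$
faces of each dimension. Lemma~\ref{scattered} reaches the same order for a
smaller quantity, the number of faces needed to cover the selected points. It
shares with their proof the principle that few large caps of a curved body miss
the lattice. The use of randomness for this purpose is close to the randomized
integer hull of B\'ar\'any and Matou\v{s}ek~\cite{bm}. The paraboloid was
suggested as a source of lattice polytopes by Arnold~\cite{arnold}, and turning
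linear functions on it into squared distances is the lifting used for power
diagrams~\cite{aurenhammer}.

Choice functions that are unions of the minima of several orders were
characterized by Aizerman and Malishevski~\cite{am}. The least number of linear
orders needed corresponds to the convex dimension of Edelman and
Saks~\cite{es}. Theorem~\ref{preorders} estimates the analogous number for
merging, with the count of hyperplanes taken from B\'ar\'any et
al.~\cite{bhpt}.

\end{document}
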